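# Optimal Distributed Bias-Robust Bayesian Optimization via Unilateral Duels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bayesian optimization by $d$ learners who each control one coordinate of the input. The learners cannot communicate or see each other's actions, and each receives noisy evaluations with its own *adversarial bias*. The model contains every bounded exact potential game. Bias-robust algorithms were known to solve it for additive objectives. We determine the minimax regret without additivity. For Hölder and Matérn objectives of smoothness $\nu$, the exponent of the horizon is $(2\nu+q)/(3\nu+q)$, where $q=\max\{0,d-\nu,d-3\}$. The learners therefore match a single unbiased learner exactly when $\nu\le\min\{d,3\}$. We also obtain tight rates for the RBF kernel and for finite potential games, and a bound polynomial in $d$ for every kernel. The upper bounds use no communication, while the lower bounds hold even for a central controller.

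## 1 Introduction

Kirschner and Krause (2021) showed that Bayesian optimization tolerates an adversarial bias in every round, provided that the bias does not depend on the current action. Their method randomizes between two inputs, which turns a biased evaluation into an unbiased comparison, or *duel*. One of their applications is distributed optimization. If $f(x)=\sum_i f_i(x^i)$, then $d$ learners can each optimize one coordinate without communicating, because each can treat the others as a source of bias.

This argument fails once coordinates interact. The learners must then choose jointly among coordinate-wise optima, and no learner's own comparisons reveal which is best. We ask whether the global optimum can still be found, and at what cost. In round $t$, learner $i$ chooses $x_t^i$ and observes only

$$y_t^i=f(x_t)+b_t^i(x_t^{-i})+\xi_t^i. \tag{1}$$

Here $\xi_t^i$ is noise. The bias $b_t^i$ may depend on the past and on the current actions $x_t^{-i}$ of the others, but not on $x_t^i$.

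**Contributions.** Our main result is the minimax regret over $n$ rounds for $\nu$-smooth objectives on $[0,1]^d$, $d\ge2$ (Theorems 2 and 4). Up to logarithmic factors it is $n^\alpha$, where

$$\alpha=\frac{2\nu+q}{3\nu+q},\qquad q=\max\{0,\ d-\nu,\ d-3\}. \tag{2}$$

The table lists the three resulting regimes and two further tight rates, for fixed $d$ and without logarithms.

| Objective | One unbiased learner | Model (1) |
|---|---|---|
| $\nu\le\min\{d,3\}$ | $n^{\frac{\nu+d}{2\nu+d}}$ | $n^{\frac{\nu+d}{2\nu+d}}$ |
| $d\le3,\ \nu>d$ | $n^{\frac{\nu+d}{2\nu+d}}$ | $n^{2/3}$ |
| $d>3,\ \nu>3$ | $n^{\frac{\nu+d}{2\nu+d}}$ | $n^{\frac{2\nu+d-3}{3\nu+d-3}}$ |
| RBF kernel | $\sqrt n$ | $n^{2/3}$ |
| $K$ actions each, $n\ge K^d$ | $\sqrt{K^dn}$ | $\sqrt{K^dn}+K^{\frac{d-1}3}n^{2/3}$ |

Two ideas give the upper bounds. First, an interaction between two learners is a channel that the bias cannot jam. The learners can therefore split into teams that share their knowledge and barely affect other teams. Second, the learners can run a hierarchical search without agreeing on which regions have been eliminated. The threshold $3$ is geometric. At resolution $h$, near-optimal cells with curvature of order one make up a fraction $O(h)$ of all cells, and a duel in such a cell costs $O(h^2)$.

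### 1.1 Motivating Examples

**Separate Sensors.** Several controllers tune different parts of one machine. Each reads the common target through its own drifting detector.

**Local Observations.** Suppose $f=\sum_S f_S(x^S)$ is a sum over overlapping groups, and learner $i$ measures only the terms with $i\in S$. The missing terms do not depend on $x^i$, so (1) holds.

**Equilibrium Selection.** A game has exact potential $f$ precisely when its payoffs have the form $f(x)+b^i(x^{-i})$ (cf. Monderer and Shapley, 1996). Maximizers of $f$ are Nash equilibria, and in distributed control they are the ones the designer wants. Our results give the optimal cost of learning them from noisy payoffs alone.

### 1.2 Related Work

Action-independent bias was studied for linear rewards by Krishnamurthy et al. (2018) and Kim et al. (2025), and for kernels by Kirschner and Krause (2021), whose one-point reduction we use throughout. Factored bandits (Zimmert and Seldin, 2018) go beyond additivity, but require each coordinate's best action to be the same whatever the others play. For a single learner, the exponent $(\nu+d)/(2\nu+d)$ is optimal (Scarlett et al., 2017; Liu et al., 2021). It remains attainable for adversarially varying Matérn objectives (Zhang et al., 2026).

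In potential games, log-linear learning selects the potential maximizer asymptotically (Blume, 1993), also with payoff-based or noisy feedback (Marden and Shamma, 2012; Leslie and Marden, 2011). Maddux et al. (2024) bound its time to reach an $\varepsilon$-maximizer by about $(K^d/\varepsilon)^{1/\max\{\varepsilon,\Delta_{\min}\}}$, where $\Delta_{\min}$ is the smallest positive gap. Our finite-action algorithm needs $\tilde O(K^d/\varepsilon^2)$ rounds for fixed $d$, although it follows an agreed protocol rather than a myopic rule.

Cooperative bandits with hidden actions and private rewards were studied by Chang et al. (2021) and, for Lipschitz objectives, by Chang and Karthik (2025) and Parada et al. (2026). There all learners observe the same mean, without bias. Signalling through rewards is standard in multiplayer bandits (Boursier and Perchet, 2019; Bubeck et al., 2020). Marden et al. (2014) coordinate through payoffs under an interdependence assumption, which we do not need.

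The rate $n^{2/3}$ is familiar from partial monitoring, including duels restricted to a graph (Bartók et al., 2014; Kirschner et al., 2023). To our knowledge, the characterization (2) is new.

## 2 Setting

Let $d\ge2$ and $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d$. Either every factor is finite with at least two elements, or $\mathcal X=[0,1]^d$.

Before round $t$, an adversary who knows the entire past fixes functions $b_t^i$ with $|b_t^i|\le C_{\max}$. The learners then act simultaneously and observe (1). Each uses only its own history and private coins. Given the past and the current coins, $\xi_t^i$ is zero-mean and $\sigma^2$-sub-Gaussian. The noise may be correlated across learners.

The learners know their indices, $n$, $\mathcal X$, $C_{\max}$, $\sigma$ and the function class. They agree in advance on a protocol and on tie-breaking. Fix a maximizer $x^*$ and define

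$$\Delta(x)=f(x^*)-f(x),\qquad R_n=\sum_{t=1}^n\Delta(x_t).$$

We use two regularity assumptions.

a) *RKHS.* $\|f\|_{\mathcal H}\le B$ for a kernel with $k(x,x)\le1$. Let $\gamma_N$ be the larger of $1$ and the maximum of $\log\det(I+\mathbf K)$ over kernel matrices $\mathbf K$ of $N$ points. Note that $\gamma_N\le N$.

b) *$\nu$-Hölder.* The derivatives of $f$ of order at most $\lceil\nu\rceil-1$ are bounded by $B$. Those of the highest order are Hölder continuous with exponent $\nu-\lceil\nu\rceil+1$ and constant $B$.

The Matérn-$\nu$ RKHS is the Sobolev space $H^{\nu+d/2}$ with an equivalent norm (see Kanagawa et al., 2018). It embeds in the $\nu$-Hölder space for non-integer $\nu$, which includes the usual half-integers. For integer $\nu$ it embeds in every Hölder space of smaller order.

We treat $B,C_{\max},\sigma>0$ as constants, and take $n\ge2$ and $\delta\le1/2$. Outside Section 3, constants may also depend on $d$ and $\nu$. The notation $\tilde O$ hides logarithms.

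## 3 Reduction to Independent Teams

In this section $\mathcal X$ is finite, assumption a) holds, and $o\in\mathcal X$ is an agreed default point.

**Unilateral Duels.** Let $x,x'$ agree outside coordinate $i$. In an *$i$-duel*, the other learners play $x^{-i}$. Learner $i$ draws a fresh uniform sign $\omega$, and plays $x^i$ if $\omega=1$ and $x'^i$ otherwise. Then

$$2\omega y_t^i=f(x)-f(x')+\omega\big(f(x)+f(x')+2b_t^i(x^{-i})\big)+2\omega\xi_t^i. \tag{3}$$

Given the past, this is the *value* $f(x)-f(x')$ of the duel plus zero-mean $O(1)$-sub-Gaussian noise. This is the one-point reduction of Kirschner and Krause (2021). Only learner $i$ learns the outcome.

**Transmission.** An *$(i,j)$-rectangle* $W$ consists of actions $a,a'\in\mathcal X_i$ and $c,c'\in\mathcal X_j$, and a background $z$ for the remaining learners. Define

$$W(f)=f(a,c,z)-f(a',c,z)-f(a,c',z)+f(a',c',z),\qquad w_{ij}=\max_W W(f).$$

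The *interaction* $w_{ij}$ is symmetric. Changing coordinate $j$ in both points of an $i$-duel changes its value by at most $w_{ij}$.

Learner $j$ can send a sign $\beta$ to learner $i$ over $W$ in two rounds. The others play $z$. Learner $j$ plays $c$ and then $c'$ if $\beta=1$, and the reverse if $\beta=-1$. Learner $i$ duels $a$ against $a'$ in both rounds and subtracts the outcomes. The result is $\beta W(f)$ plus zero-mean $O(1)$-sub-Gaussian noise, whatever the bias.

**Kernel Design.** Initially nobody knows which rectangles carry a signal. We therefore use designs that depend only on the kernel, obtained by maximum variance reduction (as in Vakili et al., 2021).

**Lemma 1.** *Let $\mathcal L$ be a set of functionals, each a signed sum of at most four evaluations. For every $N$ there are $\ell_1,\dots,\ell_N\in\mathcal L$ and weights $u(\ell)\in\mathbb R^N$ such that, for all $\ell\in\mathcal L$ and $\|g\|_{\mathcal H}\le B$,*

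$$\|u(\ell)\|_2+\Big|\ell(g)-\sum_{s=1}^Nu_s(\ell)\,\ell_s(g)\Big|\le O\big(\sqrt{\gamma_N/N}\big).$$

*Moreover, the ball $\{\|g\|_{\mathcal H}\le B\}$ has an $O(\sqrt{\gamma_N/N})$-net $\mathcal G$ in the supremum norm with $\log|\mathcal G|=O(\gamma_N)$.*

*Proof.* View functionals as vectors in $\mathcal H$. Let $V_s=I+\sum_{r\le s}\ell_r\ell_r^\top$, where $\ell_s$ maximizes $\|\ell\|_{V_{s-1}^{-1}}$ over $\mathcal L$, and put $V=V_N$. Since $\|\ell\|^2\le16$,

$$N\|\ell\|_{V^{-1}}^2\le\sum_s\|\ell_s\|^2_{V_{s-1}^{-1}}\le6\log\det V\le96\gamma_N.$$

For the last step, bound $\ell_s\ell_s^\top$ by $4\sum_xk(x,\cdot)k(x,\cdot)^\top$, summed over the points of $\ell_s$. Then use subadditivity of $A\mapsto\log\det(I+A)$ on positive semidefinite matrices. The weights $u_s(\ell)=\ell^\top V^{-1}\ell_s$ have norm at most $\|\ell\|_{V^{-1}}$. The approximation error is $|\ell^\top V^{-1}g|\le B\|\ell\|_{V^{-1}}$.

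For the net, let $\mathcal L$ consist of the evaluations, so that $\|g\|_\infty\le O(\sqrt{\gamma_N/N})\|g\|_V$. The component of $g$ in the eigenspaces of $V$ with eigenvalue at most $2$ has $V$-norm at most $\sqrt2B$. The remaining space has dimension $J\le\log_2\det V$. There, a volume comparison covers the ball by $3^J\sqrt{\det V}$ balls of $V$-radius $B$. ∎

**Forming Teams.** Two learners may disagree about whether their interaction is strong enough to use. We let the receiver decide. This gives a directed graph, in which every learner can identify its own strongly connected component.

**Lemma 2.** *For every $N$ there is a protocol of deterministic length $O(d^5N\log|\mathcal X|)$ for which the following holds with probability at least $1-\delta$. There are a partition of $[d]$ into teams $T$ and functions $G_T$, such that each learner outputs its own $T$ and $G_T$, and*

$$\max_{x\in\mathcal X}\Big|f(x)-f(o)-\sum_TG_T(x^T)\Big|\le O\Big(d^3\sqrt{\gamma_N\log(N|\mathcal X|/\delta)/N}\Big).$$

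*Proof.* Let $\eta=C\sqrt{\gamma_N\log(N|\mathcal X|/\delta)/N}$. Every estimate below is a weighted sum of duel outcomes. Its weights are fixed before those duels begin and have norm $O(\sqrt{\gamma_N/N})$. The number of estimates is polynomial in $N$ and $|\mathcal X|$. For large $C$, Lemma 1, Azuma's inequality and a union bound show that, with probability $1-\delta$, all estimates are within $\eta$ of their targets. Also, $\mathcal G$ is an $\eta$-net.

We work on this event. The schedule does not depend on the data, and outside the event any undefined choice is made arbitrarily.

*Step 1: Measurement.* For each $i$, play the design of Lemma 1 for the set of all $i$-duels. Learner $i$ estimates the value of every $i$-duel. It picks $g_i\in\mathcal G$ whose $i$-duel values are within $3\eta$ of these estimates. The net point closest to $f$ qualifies. Hence $g_i$ and $f$ agree within $4\eta$ on $i$-duels, and within $8\eta$ on $(i,j)$-rectangles.

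Let $W_{ij}$ maximize $W(g_i)$ over $(i,j)$-rectangles, and put $\hat w_{ij}=W_{ij}(g_i)$. Then

$$W_{ij}(f)\ge\hat w_{ij}-8\eta,\qquad w_{ij}\le\hat w_{ij}+8\eta. \tag{4}$$

The *record* of learner $i$ lists, for each $j\neq i$, the rectangle $W_{ij}$, whether $\hat w_{ij}\ge10\eta$, and whether $\hat w_{ij}\ge50d\eta$. It has $O(d\log|\mathcal X|)$ bits.

*Step 2: A slow channel.* Declare a link $j\to i$ if $\hat w_{ij}\ge10\eta$. To send $\beta$, learner $j$ transmits it over all $N$ rectangles of the design for $(i,j)$-rectangles. Everybody knows this design, so everybody can play their part. Using the weights $u(W_{ij})$, learner $i$ estimates $\beta W_{ij}(f)$. On a link, (4) gives $W_{ij}(f)\ge2\eta$, so the sign is decoded correctly.

The learners now *flood* their records. Each keeps a table with one slot per learner, initially holding only its own record. In each of $d-1$ sweeps, every $j$ sends its table to every $i$. Learner $i$ copies the filled slots if $j\to i$ is a link, and ignores the message otherwise. This takes $O(d^5N\log|\mathcal X|)$ rounds.

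Afterwards learner $i$ holds the records of all learners with a directed path to $i$. Every closed walk through $i$ consists of such learners, and each link is listed in its receiver's record. Thus $i$ knows its strongly connected component and all records in it. If $i$ and $l$ lie in different components, one of the two links between them is missing, and (4) gives

$$w_{il}\le18\eta. \tag{5}$$

*Step 3: A fast channel.* Call $\{i,j\}$ *strong* if both lie in the same component and $\min\{\hat w_{ij},\hat w_{ji}\}\ge50d\eta$. The teams are the connected components of the graph of strong pairs. Each learner can compute its team. By (4) and (5),

$$w_{ij}\le54d\eta\quad\text{if $i$ and $j$ are in different teams.} \tag{6}$$

Reserve time for every ordered pair $(j,i)$. If the pair is strong, the members of its strongly connected component play their parts in $W_{ij}$. Every other learner $l$ plays $o^l$. By (5), each outsider changes the value of the rectangle by at most $36\eta$. The rectangle actually played therefore has value at least $50d\eta-8\eta-36d\eta>\eta$. Averaging $\lceil N/\gamma_N\rceil$ transmissions decodes a sign correctly.

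Over this channel, each team floods the indices of its functions $g_i\in\mathcal G$. An index has $O(\gamma_N)$ bits, so this takes $O(d^4N)$ rounds.

*Step 4: Reconstruction.* Let $x[S]$ equal $x$ on $S$ and $o$ elsewhere. All members of $T$ can compute

$$G_T(x^T)=\sum_{i\in T}\Big(g_i\big(x[T\cap[i]]\big)-g_i\big(x[T\cap[i-1]]\big)\Big).$$

Compare this with the telescoping sum $f(x)-f(o)=\sum_i\big(f(x[[i]])-f(x[[i-1]])\big)$. The two terms with index $i$ are $i$-duels whose backgrounds differ only outside the team of $i$. By (6), they differ by at most $54d(d-1)\eta+4\eta$. The total error is at most $54d^3\eta$. ∎

If every team maximizes its own $G_T$, the joint action is near-optimal. This gives a bound for all kernels.

**Theorem 1.** *Let $\mathcal X$ be finite, assume a), and put $L=\log(n|\mathcal X|/\delta)$. There is a protocol that satisfies, with probability at least $1-\delta$,*

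$$R_n\le O\big(d^4\gamma_n^{1/3}(nL)^{2/3}\big).$$

For the RBF kernel on $[0,1]^d$ we have $\gamma_n=O(\log^{d+1}n)$ for fixed $d$ (Srinivas et al., 2010). A grid of spacing $1/n$ then gives regret $\tilde O(n^{2/3})$. If instead all $n$ rounds are spent on Lemma 2, the final gap is $\mathrm{poly}(d)L\sqrt{\gamma_n/n}$. Up to the factor $\mathrm{poly}(d)L$, this is the standard simple regret bound for one unbiased learner.

*Proof.* If $n^2\gamma_n<d^4L$, the claim follows from $R_n\le2Bn$. Otherwise run Lemma 2 with $N=\lceil(n^2\gamma_n/(d^4L))^{1/3}\rceil\le n$, and then let each team play a maximizer of $G_T$. The regret is $O(d^5NL+nd^3\sqrt{\gamma_nL/N})$, which is within the stated bound. ∎

## 4 Hierarchical Search without Agreement

The optimal rate for smooth objectives requires discarding bad regions, as in hierarchical bandit algorithms (Bubeck et al., 2011). However, the learners cannot maintain a common list of surviving regions, since their interactions may be too weak to carry it. Instead we keep *every* dyadic cube on a fixed schedule, and each learner decides privately what to play when a cube's turn comes.

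**Private Grids.** Suppose each learner privately holds a list of $p=O(1)$ actions, $p\ge2$, possibly with repetitions. Apply Lemma 2 to the list positions $[p]^d$ with the identity kernel. The induced objective has norm $O(1)$, and $\gamma_N=O(\log(1+N))$. We obtain accuracy $\varepsilon\le1$ on the product of the lists, with probability $1-\delta'$, in

$$O\big(\varepsilon^{-2}\log^2(2/(\varepsilon\delta'))\big) \tag{7}$$

rounds. Only points of this product are played, and nobody needs to know another learner's list. This yields two subroutines.

**Merging Two Points.** Let each learner know its own coordinates of $z$ and $z'$, and let $\tau\ge0$. For $S\subseteq[d]$, consider the point equal to $z$ on $S$ and to $z'$ elsewhere. Its *score* is its $f$-value plus $\tau|S|$. The bonus is additive over teams, so a private grid lets the learners select a set $S$ whose score is within $\varepsilon$ of the best.

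We call this $\mathrm{Merge}(z,z',\tau)$. Each learner finds out whether it belongs to $S$, and hence knows its coordinate of the selected point $\bar z$. Comparing with the scores of $[d]$ and $\emptyset$ gives

$$\Delta(\bar z)\le\min\{\Delta(z),\ \Delta(z')+d\tau\}+\varepsilon. \tag{8}$$

Every $S\ne[d]$ has score at most $f(x^*)+(d-1)\tau$, so

$$\Delta(z)+\varepsilon<\tau\quad\Longrightarrow\quad S=[d]. \tag{9}$$

**Local Optimization.** Assume b). Let $A=\prod_iA^i$, where $A^i$ is known to learner $i$ and is either a point or an interval of length $h$. Let $\pi:[0,1]^d\to A$ be the coordinate-wise affine parametrization. Each learner lists the images of $p=\lceil\nu\rceil+1$ equally spaced nodes, and the private grid is run with accuracy $h^\nu$.

By Taylor's theorem, $f\circ\pi$ is within $O(h^\nu)$ of a polynomial of degree less than $p$. Tensor-product interpolation $\mathcal I$ on the nodes is linear, has norm $O(1)$ and reproduces this polynomial. It also maps functions of $x^T$ to functions of $x^T$. So, up to an additive constant, $f\circ\pi$ is within $O(h^\nu)$ of $\sum_T\mathcal IG_T$.

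Each team maximizes its term, and each learner applies its coordinate of $\pi$. The result, $\mathrm{Local}(A)$, is a point of $A$ with value at least $\max_Af-C_0h^\nu$, for a known constant $C_0\ge1$.

**Box Trees.** We first remove the boundary. Each learner substitutes $\sin^2(\pi x^i)$ for its action $x^i$, where $\pi$ now denotes the usual constant. The objective becomes periodic and $\nu$-Hölder on $\mathbb R^d$, with constant $O(B)$ and the same maximum. We work with this objective, so that $\Delta\ge0$ on all of $\mathbb R^d$.

Consider the tree of closed dyadic cubes $Q=\prod_iQ^i$ in $[0,1]^d$. Cubes at level $l$ have side $r_l=2^{-l}$. A *box tree* of depth $m$ assigns to each cube of level at most $m$ a set $F_Q\subseteq[d]$ of *free* learners and a box $A_Q=\prod_iA_Q^i$, such that:

- $A_Q^i=Q^i$ for $i\in F_Q$. Otherwise $A_Q^i$ is a single point, which need not lie in $Q^i$.
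- All learners are free at the root.
- If $Q$ is a child of $P$, then $A_Q\subseteq A_P$, and hence $F_Q\subseteq F_P$.

Learner $i$ stores only the sides $A_Q^i$. The tree is *$\zeta$-good* if every box contains a point with gap at most $\zeta$, and $A_Q=Q$ whenever $x^*\in Q$.

---

**Algorithm 1: Distributed box search**

Start with the tree of depth $0$. Let $m^*$ be the least $m\ge1$ with $2^{m(3\nu+q)}\ge n$. For $m=1,\dots,m^*$, perform the following steps, running all merges with accuracy $\varepsilon_m=C_02^{-m\nu}$.

1. *Refine.* For each level-$m$ cube $Q$ with parent $P$, set $F_Q=F_P$. Set $A_Q^i=Q^i$ for $i\in F_P$, and $A_Q^i=A_P^i$ otherwise. Let $z_Q=\mathrm{Local}(A_Q)$.

2. *Upward pass.* For each cube $P$ at levels $m-1,\dots,0$, merge the points of its $2^d$ children one after another with $\tau=0$. Call the result $z_P$.

3. *Downward pass.* Build a new tree $(A',F')$, starting from $z'_{\rm root}=z_{\rm root}$. For each cube $Q$ at levels $1,\dots,m$, with parent $P$:
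   - Let $E=F_Q\cap F'_P$. Let $v$ equal $z_Q$ on $E$ and $z'_P$ elsewhere.
   - Run $\mathrm{Merge}(v,z'_P,\tau_m)$ with $\tau_m=(2^dm+2)\varepsilon_m$, obtaining a set $S$ and a point $z'_Q$.
   - Set $F'_Q=S\cap E$. For $i\notin F'_Q$, the $i$-th side of $A'_Q$ is the $i$-th coordinate of $z'_P$.

4. Replace $(A,F)$ by $(A',F')$.

Play $z_{\rm root}$ in all remaining rounds. Stop whenever round $n$ is reached.

---

Outside the subroutines, each learner uses only its own coordinates and its own membership in the sets above.

**Lemma 3.** *Suppose all subroutine calls succeed. After phase $m$, the tree is $\zeta_m$-good and $\Delta(z_{\rm root})\le\zeta_m$, where $\zeta_m=O((m+1)^22^{-m\nu})$. Each call in phase $m$ can be charged to a box $A_P$ or $A'_P$ of level less than $m$ that contains all its plays, with $O(1)$ calls per box.*

*Proof.* The initial tree is $O(1)$-good. We proceed by induction on $m$.

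A merge of two points in a box stays in that box. Hence $z_P\in A_P$ for all $P$, and the calls of steps 1 and 2 for the children of $P$ are played in $A_P$.

In step 3, suppose $z'_P\in A'_P$. For $i\in E$ we have $v^i\in Q^i\subseteq P^i$, and $i$ is free in $A'_P$. So $v\in A'_P$, and the merge is played in $A'_P$. The point $z'_Q$ equals $z_Q$ on $F'_Q$ and $z'_P$ elsewhere. Thus $z'_Q\in A'_Q\subseteq A'_P$, and $A'$ is a box tree.

A level-$m$ cube $Q\ni x^*$ has $A_Q=Q$, so $\Delta(z_Q)\le\varepsilon_m$. By (8), each level of the upward pass loses at most $(2^d-1)\varepsilon_m$. Therefore $\Delta(z_Q)\le2^dm\varepsilon_m$ for every cube $Q\ni x^*$, including the root. Going down through these cubes, we have $E=[d]$ and $v=z_Q$, and (9) gives $F'_Q=[d]$.

Finally, (8) gives $\Delta(z'_Q)\le\Delta(z'_P)+d\tau_m+\varepsilon_m$ for every child $Q$ of every $P$. Summing over at most $m$ levels gives $\Delta(z'_Q)=O(m^2\varepsilon_m)$. ∎

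### 4.1 Regret Bounds

**Theorem 2.** *For $\nu$-Hölder $f$, Algorithm 1 satisfies, with probability at least $1-\delta$,*

$$R_n\le O\big(n^{\alpha}\log^{d+4}(n/\delta)\big),$$

*where $\alpha$ is defined in (2).*

The same bound holds for the Matérn-$\nu$ RKHS with non-integer $\nu$. For integer $\nu$ it holds with any exponent larger than $\alpha$, because (2) is continuous in $\nu$.

The proof rests on the next lemma. Many cubes may be assigned the same box, and a learner may keep exploring a cube that others have abandoned. The lemma shows that this duplication costs only logarithmic factors.

**Lemma 4.** *Let $s=\min\{\nu,3\}$. At each level $l$ of a $\zeta$-good box tree,*

$$2^{-ld}\sum_{Q\text{ at level }l}\ \max_{A_Q}\Delta\ \le\ O\big(\zeta+(l+1)^{d+1}r_l^{\,s}\big).$$

*Proof.* Since $\Delta\ge0$ on $\mathbb R^d$,

$$\Delta(x+te_i)\le\Delta(x+te_i)+\Delta(x-te_i).$$

If $s\le2$, the right side is at most $2\Delta(x)+O(|t|^s)$. Start at a point of $A_Q$ with gap at most $\zeta$ and change one free coordinate at a time. This gives $\max_{A_Q}\Delta=O(\zeta+r_l^s)$, as required.

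Now let $\theta=s-2\in(0,1]$. Choose a constant $H\ge1$ that bounds every $|\partial_i^2\Delta|$, as well as the $\theta$-Hölder constant of $\partial_i^2\Delta$ with respect to $\|\cdot\|_\infty$. Define

$$\lambda_Q=\max_{i\in F_Q}\max_{A_Q}|\partial_i^2\Delta|,$$

with $\lambda_Q=0$ if $F_Q$ is empty. This quantity is at most $H$ and does not increase from parent to child. The right side of the first display is now at most $2\Delta(x)+t^2|\partial_i^2\Delta(x)|+O(|t|^s)$. The same coordinate-wise argument gives, for $Q$ at any level $j$,

$$\max_{A_Q}\Delta=O\big(\zeta+\lambda_Qr_j^2+r_j^s\big). \tag{10}$$

Let $Q_0,\dots,Q_l$ be a uniformly random path from the root. We bound the tail of $\lambda_{Q_l}$. Put $\lambda_*=\max\{2Hr_l^\theta,\ \zeta/r_l^2\}$ and fix $\lambda$ with $\lambda_*\le\lambda\le H$. Let $j_0$ be the first level with $2Hr_{j_0}^\theta\le\lambda$. Then $1\le j_0\le l$, and minimality gives $r_{j_0}=\Omega(\lambda^{1/\theta})$.

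*Claim.* Let $j_0\le j\le j'\le l$, and let $P$ be a level-$j$ cube with $\lambda_P\ge\lambda$. Then

$$\mathbb P\big(F_{Q_{j'}}=F_P\ \big|\ Q_j=P\big)=O(r_{j'}/r_j). \tag{11}$$

To prove this, note that $Hr_j^\theta\le\lambda_P/2$. So some $i\in F_P$ has $|\partial_i^2\Delta|\ge\lambda_P/2$ throughout $A_P$.

The sides of $Q_{j'}$ indexed by $F_P$ select a uniformly random dyadic sub-box of $A_P$. If $F_{Q_{j'}}=F_P$, then by nesting this sub-box equals $A_{Q_{j'}}$. Since $\zeta\le\lambda_Pr_{j'}^2$ and $r_{j'}^\theta\le\lambda_P$, equation (10) then places it inside

$$Z=\{x\in A_P:\ \Delta(x)\le C\lambda_Pr_{j'}^2\}$$

for a constant $C$. The probability in (11) is therefore at most the relative volume of $Z$ in $A_P$, measured in the free coordinates.

We bound this volume by a classical sublevel set argument (see Carbery et al., 1999). Suppose $Z$ meets a line in direction $i$ in a set of length greater than $2u$. This set contains three points at mutual distance at least $u$. The second divided difference of $\Delta$ at these points has absolute value at most $3C\lambda_Pr_{j'}^2/u^2$. By the mean value theorem, its absolute value is at least $\lambda_P/4$. Hence $u=O(r_{j'})$, and Fubini's theorem proves the claim.

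Along a path, the free set shrinks at most $d$ times. Fix the set of levels in $\{j_0+1,\dots,l\}$ at which it shrinks. There are at most $(l+1)^d$ choices. Each choice cuts $\{j_0,\dots,l\}$ into at most $d+1$ runs on which the free set is constant.

If $\lambda_{Q_l}\ge\lambda$, every run begins at a cube $P$ with $\lambda_P\ge\lambda$. We condition on the start of each run in turn and apply (11). The ratios telescope, up to a factor $2$ per cut. Summing over the choices,

$$\mathbb P(\lambda_{Q_l}\ge\lambda)\le O\Big((l+1)^d\frac{r_l}{r_{j_0}}\Big)\le O\Big((l+1)^d\big(r_l^\theta/\lambda\big)^{1/\theta}\Big)\le O\Big((l+1)^d\,\frac{r_l^\theta}{\lambda}\Big).$$

The last step uses $\theta\le1$ and $r_l^\theta\le\lambda$. Integrating over $\lambda_*\le\lambda\le H$ gives

$$\mathbb E\lambda_{Q_l}\le\lambda_*+O\big((l+1)^{d+1}r_l^\theta\big),$$

which is also true when $\lambda_*>H$. Taking expectations in (10) completes the proof. ∎

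*Proof of Theorem 2.* Since $3\nu+q\ge d$, there are $O(2^{m^*d})=O(n)$ calls. Divide $\delta$ equally among them and assume that all succeed. By (7), a call in phase $m$ lasts $O(2^{2m\nu}\log^2(n/\delta))$ rounds.

Apply Lemmas 3 and 4 to the trees before and after phase $m$. The regret of this phase is at most

$$O\big(2^{2m\nu}\log^2\tfrac n\delta\big)\sum_{l<m}2^{ld}\big(m^22^{-m\nu}+m^{d+1}2^{-ls}\big)\le O\big(m^{d+2}\,2^{m(2\nu+q)}\log^2\tfrac n\delta\big).$$

Here we used $2^{-m\nu}\le2^{-ls}$ and $q=\max\{0,d-s\}$. Since $2^{m^*}=\Theta(n^{1/(3\nu+q)})$, the sum over all phases is $O(n^\alpha\log^{d+4}(n/\delta))$. The remaining rounds cost at most $n\zeta_{m^*}=O(n^\alpha\log^2n)$. Stopping early only removes nonnegative terms. ∎

The merge operation also gives the optimal rate for finite potential games.

**Theorem 3.** *Let $\mathcal X=[K]^d$ and $|f|\le B$. There is a protocol that satisfies, with probability at least $1-\delta$,*

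$$R_n\le\tilde O\big(K^{(d-1)/3}n^{2/3}+\sqrt{K^dn}\big).$$

*Proof.* We may assume $n\ge K^d$. Let $M=K^{d-1}$ and write $x^*=(u^*,v^*)$ with $u^*\in[K]$. Keep a point $z_v$ for each $v\in[K]^{d-1}$, initially $(1,v)$.

Phase $m$ has accuracy $\varepsilon=2^{-m}$. We maintain the invariant that, at its start, every $z_v$ has gap $O(\varepsilon\log K)$ and the last $d-1$ coordinates of $z_{v^*}$ equal $v^*$.

First, for each $v$ in turn, learners $2,\dots,d$ hold their coordinates of $z_v$ while learner 1 runs elimination stages $j=1,\dots,m$. In stage $j$ it duels every surviving action against one fixed survivor, to accuracy $2^{-j}/4$. It discards actions more than $2^{-j}/2$ behind the best estimate. The stage is padded to a fixed length $\tilde O(K4^j)$ by playing a survivor.

With high probability a best response always survives, and all survivors of stage $j$ are within $2^{-j}$ of it. By the invariant, these stages cost $\tilde O(K/\varepsilon)$ for each $v$. Learner 1 writes a final survivor into $z_v$, after which $\Delta(z_{v^*})\le\varepsilon$.

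Second, run a balanced knockout tournament on the $M$ points, using merges with $\tau=0$. By (8), the resulting point $z$ has gap $O(\varepsilon\log K)$.

Third, replace each $z_v$ by the output of $\mathrm{Merge}(z_v,z,3\varepsilon)$. By (9), $z_{v^*}$ is unchanged. By (8), the invariant is restored.

The phase costs $\tilde O(MK/\varepsilon+M/\varepsilon^2)$. Commit to $z$ after the first phase with $\varepsilon\le\max\{(M/n)^{1/3},(MK/n)^{1/2}\}$. The remaining rounds cost $\tilde O(n\varepsilon)$, and summing gives the claim. ∎

## 5 Lower Bounds

We prove the lower bounds in two models, each of which is easier for the learners than that of Section 2. The noise is $\mathcal N(0,\sigma^2)$ in both.

**(G) Fixed Game.** The functions $b^i$ do not change over time, and the noise is independent across learners. A central controller sees all $d$ observations and chooses the joint action.

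**(S) Shared Sensor.** All learners observe the same $y_t=f(x_t)+b_t+\xi_t$, where $b_t$ depends only on past actions and observations. This is the feedback model of Kirschner and Krause (2021). The learners also see all past actions, but their random seeds are independent.

**Theorem 4.** *In both (G) and (S), the minimax expected regret is:*

1. *$\Omega(n^\alpha)$ for $\nu$-Hölder objectives and for the Matérn-$\nu$ RKHS ball on $[0,1]^d$;*
2. *$\Omega(n^{2/3})$ for the RKHS ball of the RBF kernel $e^{-\|x-x'\|^2/2}$ on $[0,1]^d$;*
3. *$\Omega\big(\min\{n,\ K^{(d-1)/3}n^{2/3}+\sqrt{K^dn}\}\big)$ for $|f|\le B$ on $[K]^d$;*
4. *$\Omega(n^{2/3})$ for the ball of any fixed RKHS on a finite $\mathcal X$ that contains all additive functions and at least one other function. Here the constant depends on the RKHS.*

Parts 1–3 match Theorems 2, 1 and 3, respectively, applied with $\delta=1/n$. For additive objectives on a finite $\mathcal X$, independent copies of the algorithm of Kirschner and Krause achieve $\tilde O(\sqrt n)$. Part 4 shows that this rate extends to no larger linear space of objectives.

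The proof uses the bias to remove all information except unilateral differences. The required bias is small, of the same order as the regret per round.

**Lemma 5.** *Let $f_0$ have gap function $\Delta_0$. Let $\phi_1,\dots,\phi_M$, $M\ge2$, be functions such that the sets $U_j=\{\phi_j>0\}$ are disjoint and each $\phi_j$ is at least $\varepsilon$ at some maximizer of $f_0$. Suppose that all these functions are continuous, and that whenever $x,x'$ differ in one coordinate,*

$$\sum_j\big(\phi_j(x)-\phi_j(x')\big)^2\le\kappa\big(\Delta_0(x)+\Delta_0(x')\big). \tag{12}$$

*Then in both (G) and (S), with biases bounded by $\max_j\|\phi_j\|_\infty$, every strategy has expected regret at least*

$$\min\Big\{\frac{n\varepsilon}4,\ \frac{\sigma^2M}{8d\kappa}\Big\}$$

*on one of $f_0,f_0+\phi_1,\dots,f_0+\phi_M$.*

*Proof.* Let $\mathbb P_0$ be the law of the actions and observations under $f_0$ with zero bias. We choose biases for $f_0+\phi_j$ so that the resulting laws $\mathbb P_j$ satisfy

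$$D:=\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\frac{d\kappa}{\sigma^2}\,\mathbb E_0R_n. \tag{13}$$

In (G), let $\mathrm{br}_i(x)$ be $x$ with coordinate $i$ replaced by a best response to $x^{-i}$ under $f_0$. This point depends only on $x^{-i}$, so $b^i=-\phi_j\circ\mathrm{br}_i$ is a valid bias. The chain rule gives

$$D=\frac1{2\sigma^2}\,\mathbb E_0\sum_{t,i,j}\big(\phi_j(x_t)-\phi_j(\mathrm{br}_i(x_t))\big)^2.$$

Now (13) follows from (12) and $\Delta_0(\mathrm{br}_i(x))\le\Delta_0(x)$.

In (S), condition on the past actions and observations. The likelihood of the seeds is proportional to a product with one factor per learner, indicating that its seed is consistent with its actions. Hence $x_t$ has a conditional *product* law $\mu_t$, which is the same function of the history in every environment. Set $b_t=-\int\phi_j\,d\mu_t$. Then

$$D=\frac1{2\sigma^2}\,\mathbb E_0\sum_{t,j}\mathrm{Var}_{\mu_t}(\phi_j).$$

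Draw $x\sim\mu_t$, and let $x^{(i)}$ be $x$ with coordinate $i$ resampled. The Efron–Stein inequality and (12) give

$$\sum_j\mathrm{Var}_{\mu_t}(\phi_j)\le\frac12\sum_{i,j}\mathbb E\big(\phi_j(x)-\phi_j(x^{(i)})\big)^2\le d\kappa\int\Delta_0\,d\mu_t.$$

This again proves (13).

If $D>M/8$, then (13) gives $\mathbb E_0R_n\ge\sigma^2M/(8d\kappa)$. Otherwise, let $N_j$ count the plays in $U_j$. By the inequalities of Pinsker and Jensen,

$$\frac1M\sum_j\mathbb E_jN_j\le\frac nM+n\sqrt{\frac D{2M}}\le\frac{3n}4. \tag{14}$$

Under $f_0+\phi_j$, every point outside $U_j$ has gap at least $\varepsilon$. So $\mathbb E_jR_n\ge n\varepsilon/4$ for some $j$. ∎

*Proof of Theorem 4.* Throughout, constants are chosen small enough to respect the bounds $B$ and $C_{\max}$.

We also use the standard bound without bias. If $f_0=0$, the biases vanish, and the $\phi_j$ are nonnegative with maximum $\varepsilon$ and disjoint supports, then $D\le dn\varepsilon^2/(2\sigma^2)$. By (14),

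$$\text{the regret is at least }n\varepsilon/4\quad\text{whenever }dn\varepsilon^2\le\sigma^2M/4. \tag{15}$$

*Part 1.* Fix a smooth $\psi$ supported in the unit ball, with $0\le\psi\le\psi(0)=1$. For $h\le1$, the bump $\phi_j=\varepsilon\psi((\cdot-z_j)/h)$ has Hölder and Sobolev norms $O(\varepsilon h^{-\nu})$. It is therefore admissible if $\varepsilon\le ch^\nu$.

Take $M=\Theta(h^{-d})$ disjoint bumps with $\varepsilon=ch^\nu$ and $h=\Theta(n^{-1/(2\nu+d)})$. Then (15) gives the classical bound $\Omega(n^{(\nu+d)/(2\nu+d)})$, which covers the case $q=d-\nu$.

For the other cases, let

$$f_0(x)=-c\Big(\sum_ix^i-\frac d2\Big)^2.$$

For $h$ below a constant, place $M=\Theta(h^{1-d})$ disjoint bumps, $M\ge2$, in the interior of the cube and centered on the hyperplane of maximizers. Let $x,x'$ differ by $t$ in one coordinate. Then $\Delta_0(x)+\Delta_0(x')\ge ct^2/2$. At most two bumps contribute to the left side of (12), each by $O(\varepsilon^2t^2/h^2)$. Thus $\kappa=O(\varepsilon^2/h^2)$, and Lemma 5 gives

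$$\Omega\big(\min\{n\varepsilon,\ h^{3-d}\varepsilon^{-2}\}\big).$$

Constant $h$ and $\varepsilon=\Theta(n^{-1/3})$ cover the case $q=0$. For $d>3$, the choice $\varepsilon=ch^\nu$ and $h=\Theta(n^{-1/(3\nu+d-3)})$ covers $q=d-3$.

*Part 2.* Center the cube at the origin. The RKHS contains $p(x)e^{-\|x\|^2/2}$ for every polynomial $p$ (Steinwart et al., 2006), so it is dense in $C^2$. Approximate $4x^1x^2-\|x\|^2$ in $C^2$, take the even part and rescale. We obtain an even $f_0$ of norm at most $B/2$, with $\partial_i^2f_0\le-c<0$ for all $i$ and with maximizers $\pm x_0\ne0$.

Coordinate-wise strong concavity gives $\Delta_0(x)+\Delta_0(x')\ge ct^2/4$ when $x,x'$ differ by $t$ in one coordinate. Take $\phi_{1,2}=\pm C\varepsilon\langle x_0,x\rangle e^{-\|x\|^2/2}$, with $C$ chosen so that $\phi_1(x_0)=\varepsilon$. Then $\kappa=O(\varepsilon^2)$, and we set $\varepsilon=\Theta(n^{-1/3})$.

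*Part 3.* Let $f_0=\frac B2\mathbf 1\{\sum_ix^i\equiv0\bmod K\}$. It has $M=K^{d-1}$ maximizers, no two of which differ in just one coordinate. Let the $\phi_j$ be their indicators multiplied by $\varepsilon$, so that $\kappa=2\varepsilon^2/B$. The choice $\varepsilon=\Theta(\min\{1,(M/n)^{1/3}\})$ gives the first term. The second follows from (15), applied to the indicators of all $K^d$ points.

*Part 4.* A non-additive $g\in\mathcal H$ has $W(g)>0$ for some $(i,j)$-rectangle $W=(a,a',c,c',z)$. Add an additive function so that the corners $(a,c)$ and $(a',c')$ have value $0$ and the other two have value $-W(g)/2$. Subtract a large additive penalty for each coordinate that leaves the rectangle, and rescale.

The resulting $f_0$ has exactly two maximizers, and they differ in two coordinates. With $\phi_1=\varepsilon\mathbf 1\{x^i=a\}$ and $\phi_2=\varepsilon\mathbf 1\{x^i=a'\}$, condition (12) holds with $\kappa=O(\varepsilon^2)$. Take $\varepsilon=\Theta(n^{-1/3})$. ∎

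## 6 Conclusion

Learners with private adversarial biases can optimize a non-additive objective globally without communicating. For smooth objectives their optimal regret exponent is (2), which equals that of ordinary Bayesian optimization precisely when $\nu\le\min\{d,3\}$. Beyond this threshold the loss is caused by the bias, and communication cannot remove it.

Our protocols assume cooperative learners with a common clock and known regularity bounds. The constants in Theorems 2 and 3 grow at least exponentially in $d$, and the net search in Theorem 1 is not computationally efficient. A learner who controls several coordinates can simulate several learners, so Theorem 2 also applies to blocks of coordinates. The optimal exponent for such blocks when $\nu,d>3$ remains open.
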